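# AVOIDING ALL WEDGES AT ONCE IN TRUST REGION METHODS FOR DERIVATIVE-FREE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wedge constraint ensures that the trial point can replace one interpolation point, which is named in advance. A self-correcting geometry process chooses the outgoing point afterwards, and may choose a different one. In this paper we ask whether one step can avoid the wedges of all the points. We measure the width of a wedge relative to the maximum of its Lagrange polynomial on the Euclidean trust region. For fully determined interpolation of fixed degree $d$ in $\mathbb R^n$, the largest width that can always be avoided has exact order $n^{-d^2}$. This is $n^{-4}$ for quadratic models. Given maximizers of the $N$ Lagrange polynomials, a suitable step is found by $O(N\log N)$ exact line searches, without evaluating the objective. As an application, we obtain a self-correcting method that stays poised whichever point is removed. It converges without criticality steps or a bound on the model Hessians, provided the objective is bounded below and has a Lipschitz gradient.

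## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is smooth but only its values can be computed. Model-based methods interpolate $f$ by a polynomial of degree at most $d$ at $N=\binom{n+d}{d}$ points and minimize this model in a trust region. The trial point then replaces one of the interpolation points. Such exchanges can destroy the geometry of the set, and the usual remedy is to spend extra evaluations on repairing it [5].

Marazzi and Nocedal [8] proposed to choose the outgoing point first and to keep the step out of a *wedge* around the positions that would make the new set singular. Scheinberg and Toint [12] proposed a *self-correcting* process, in which the trial point determines the outgoing point, and repairs are confined to a criticality step. Zhang, Sun, de Sampaio and Yuan [13] joined the two ideas. More recently, Chaudhry, Scheinberg and Sun [3, 4] proved complexity bounds for methods that have geometry steps but no criticality step.

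The combination in [13] raises a question that neither ingredient raises alone. Its wedge is built for the point farthest from the iterate, but its exchange rule may remove another point. Example 2.2 shows that the resulting set can be singular. To be safe under every exchange rule, a step must avoid all $N$ wedges. *How wide can the wedges be before they cover the trust region, and how is an uncovered point found?*

We prove that width $(10N)^{-d}$ can always be avoided, and we give an algorithm that does so. We also prove that, for fixed $d$, this order is optimal. For $d\le2$ we give a width at which the step keeps half of the optimal model decrease, a property that is taken as given in [13, Lemma 3.1].

The question is related to plank problems. For $d=1$ the wedges are slabs, and Bang's theorem [1] applies. Coverings by slabs around the facets of a simplex are studied in [15]. For polynomials $P_j$ of norm one and degrees $d_j$, Carando, Pinasco and Rodríguez [2] ask when some point of the unit ball satisfies $|P_j(x)|\ge a_j^{d_j}$ for $j=1,\dots,N$. In a real $n$-dimensional normed space their sufficient condition is $\sum a_j\le N(4en)^{-N}$. For the Euclidean norm, our Theorem 2.5 needs only $\sum a_j\le1/10$.

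The closest result is due to Glazyrin, Karasev and Polyanskii [6]. They show that the unit ball contains a point at distance at least $1/D$ from the zero set of any nonzero polynomial of degree $D$. Applied to $\prod_j(P_j^2-\gamma^2)$ and combined with Chebyshev's growth inequality, this gives an uncovered point for the width $\gamma=(8dN)^{-d}$. For fixed $d$, the order of our existence bound can therefore also be deduced from [6], although that point comes from a global maximization in $n$ variables. We borrow the idea of maximizing a weighted product from [6, 7, 10, 14]. Our contributions are the line search algorithm, the bound for unequal values and degrees, and the matching upper bound. The last requires a separate construction, because a Lagrange basis has only $nN$ free parameters and cannot be prescribed at will.

Section 2 constructs the step, and Section 3 determines the order of the width. Section 4 treats global convergence, and Section 5 concludes.

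## 2. A Step That Avoids All Wedges

### 2.1. Interpolation models and wedges

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d\ge1$ on $\mathbb R^n$. A set $\mathcal Y=\{y^1,\dots,y^N\}$ is *poised* if its evaluation functionals are linearly independent on $\mathcal P_d$. Its Lagrange polynomials $l_j\in\mathcal P_d$ are then defined by $l_j(y^i)=\delta_{ij}$, and the model is $m=\sum_jf(y^j)l_j$. By Cramer's rule, replacing $y^j$ with $x$ multiplies the interpolation determinant by $l_j(x)$.

We write $\mathcal B(x,\Delta)$ for a closed Euclidean ball, and $\|q\|_{\mathcal B}=\max_{\mathcal B}|q|$.

**Definition 2.1.** The *wedge of width $\gamma$* of the point $y^j$ in the trust region $\mathcal B$ is
$$W_j(\gamma)=\{x\in\mathcal B:\ |l_j(x)|<\gamma\|l_j\|_{\mathcal B}\}.$$

This is the normalization used in $\Lambda$-poisedness [5]. For linear models and steps on the boundary it agrees with the angle condition of [8]. For quadratic models, [8] measures the width differently. All widths below refer to Definition 2.1.

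**Example 2.2.** Let $n=d=2$, $\mathcal B=\mathcal B(0,1)$, $f=(x_1-1)^2+x_2^2$, and take the poised set
$$\mathcal Y=\{(0,0),(-1,0),(3,0),(0,1),(2,1),(0,2)\}.$$
The model equals $f$, so its minimizer is $x^+=(1,0)$. The point farthest from the iterate is $(3,0)$, with Lagrange polynomial $l=x_1(x_1-3x_2+1)/12$. Since $l(x^+)=1/6$ and $\|l\|_{\mathcal B}\le7/24$, the step avoids this wedge even at width $1/2$.

The step is successful, so Algorithm 2.1 of [13] removes the point farthest from $x^+$, which is $(0,2)$. The polynomial $x_2(x_2-1)$ vanishes on the whole new set, which is therefore singular.

### 2.2. A line search process

In this subsection $P_1,\dots,P_N$ are arbitrary real polynomials on $\mathbb R^n$, with $\deg P_j\le d_j$ and $d_j\ge1$. The number $N$ is arbitrary too. Given weights $w_j>0$ with $\sum w_j=1$ and an index set $J$, put
$$\Psi_J(x)=\sum_{i\in J}\frac{w_i}{d_i}\log|P_i(x)|-\|x\|^2 .$$

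We use the potential of the semicircle law,
$$V(\zeta)=\frac2\pi\int_{-1}^1\log|\zeta-t|\,\sqrt{1-t^2}\,dt+\frac12+\log2 .$$
It is continuous on $\mathbb C$, harmonic off $[-1,1]$, and equal to $\log|\zeta|+O(1)$ at infinity. It is classical that $V(t)=t^2$ on $[-1,1]$ and $V(t)\le t^2$ on $\mathbb R$ [11, Section IV.5]. The following estimate is standard.

**Lemma 2.3.** *Let $q_i$, $i\in J$, be nonzero univariate polynomials with $\deg q_i\le d_i$. Put*
$$U=\sum_{i\in J}\frac{w_i}{d_i}\log|q_i|,\qquad \mu=\max_{-1\le t\le1}\big(U(t)-t^2\big).$$
*Then $U\le\mu+V$ on $\mathbb C$. In particular, $\mu$ is also the maximum of $U(t)-t^2$ on $\mathbb R$.*

*Proof.* The function $U-V$ is subharmonic off $[-1,1]$. It is bounded above near infinity because $\sum_{i\in J}w_i\le1$. Its upper limit at each point of $[-1,1]$ is at most $\mu$. The maximum principle gives the result. ∎

**Lemma 2.4.** *Let $j\in J$ and $x\ne z$. Suppose that $P_j(z)\neq0$ and that $P_i(x)\ne0$ for $i\in J\setminus\{j\}$. Then the maximum of $\Psi_J$ on the line through $x$ and $z$ is at least*
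$$\Psi_{J\setminus\{j\}}(x)+w_j\left[\frac{\log|P_j(z)|}{d_j}-1-\log\Big(1+\frac{4\|z-x\|}{\pi w_j}\Big)\right].$$

*Proof.* Write the line as $a+tv$ with $\|v\|=1$ and $a\perp v$. Let $t_0$ and $t_1$ be the parameters of $x$ and $z$, and put $q_i(t)=P_i(a+tv)$. By Lemma 2.3, the maximum in question is $\mu-\|a\|^2$.

Let $\langle\cdot\rangle$ denote the mean over the circle $|\zeta-t_0|=r$, where $r=\pi w_j/4$. For every $\alpha\in\mathbb C$,
$$\langle\log|\zeta-\alpha|\rangle=\log\max\{r,|t_0-\alpha|\}.\tag{1}$$
The semicircle density is at most $2/\pi$, so (1) gives
$$\langle V\rangle\le V(t_0)+\frac2\pi\int_{-r}^r\log\frac r{|t|}\,dt\le t_0^2+w_j.$$
Hence $\langle U\rangle\le\mu+t_0^2+w_j$.

Factoring $q_i$ and using (1), we get $\langle\log|q_i|\rangle\ge\log|q_i(t_0)|$. For the index $j$ we use instead the inequality
$$|t_1-\alpha|\le\Big(1+\frac{\|z-x\|}r\Big)\max\{r,|t_0-\alpha|\}.$$
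Applied to each root $\alpha$ of $q_j$, it gives
$$\langle\log|q_j|\rangle\ge\log|P_j(z)|-d_j\log\Big(1+\frac{\|z-x\|}r\Big).$$
We insert these bounds in $\langle U\rangle$ and use $\|x\|^2=\|a\|^2+t_0^2$ to finish. ∎

The bound in Lemma 2.4 does not involve $P_j(x)$. Thus a line search must make progress whenever $|P_j(x)|$ is too small.

**Algorithm 2.1. A process for leaving all wedges.**

**Step 0. Initialization.** A number $R\ge1$ and points $z_j$ with $\|z_j\|\le2R-1$ and $P_j(z_j)\ne0$ are given. Scale each $P_j$ so that $|P_j(z_j)|=(10R/w_j)^{d_j}$. Set $x=0$ and $J=\emptyset$.

**Step 1. Test.** If $|P_j(x)|\ge1$ for all $j$, stop. Otherwise choose $j$ with $|P_j(x)|<1$ and set $J:=J\cup\{j\}$.

**Step 2. Line search.** Let $x'$ maximize $\Psi_J$ on the line through $x$ and $z_j$.

**Step 3. Return to the ball.** Let $x$ maximize $\Psi_J$ on a diameter of $\mathcal B(0,1)$ whose line contains $x'$. Go to Step 1.

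**Theorem 2.5.** *Algorithm 2.1 stops at a point $x\in\mathcal B(0,1)$ with*
$$|P_j(x)|\ge\Big(\frac{w_j}{10R}\Big)^{d_j}|P_j(z_j)|,\qquad j=1,\dots,N.\tag{2}$$
*If $w_j=1/N$ and $|P_j(z_j)|\ge\|P_j\|_{\mathcal B(0,1)}$ for all $j$, it makes at most $28N\log(10RN)$ passes through Steps 2 and 3.*

*Proof.* Initially $\Psi_J(x)=0$. Consider a pass that starts with $\|x\|\le1$ and $\Psi_J(x)$ finite, and that selects $j$. Since $|P_j(x)|<1$, we have $x\neq z_j$. For the same reason $\Psi_{J\setminus\{j\}}(x)\ge\Psi_J(x)$, whether or not $j$ was already in $J$. Also $\|z_j-x\|\le2R$, so Lemma 2.4 yields
$$\Psi_{J\cup\{j\}}(x')-\Psi_J(x)\ge w_j\log\frac{10R}{e(w_j+8R/\pi)}\ge w_j\log\frac{10}{e(1+8/\pi)}>\frac{w_j}{28}.$$
By Lemma 2.3, Step 3 returns to the ball without lowering the value.

The finitely many functions $\Psi_J$ are bounded above on the ball, so the process stops. The stopping test is (2). Under the additional hypotheses, $\Psi_J\le\log(10RN)$ on the ball, which bounds the number of passes. ∎

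With $R=1$ and $z_j$ a maximizer of $|P_j|$ on the unit ball, (2) is the plank inequality announced in Section 1.

### 2.3. The trust region step

We return to Lagrange polynomials and $N=\binom{n+d}d$.

**Corollary 2.6.** *Let $\mathcal Y$ be poised, let $\mathcal B$ be a ball of radius $\Delta$, and let $0<\theta\le1$. Every ball $\mathcal B'\subset\mathcal B$ of radius $\theta\Delta$ contains a point outside all wedges of width*
$$\gamma=\Big(\frac{\theta}{10N}\Big)^d .$$
*Given maximizers of the $|l_j|$ on $\mathcal B$, Algorithm 2.1 finds such a point in at most $28N\log(10N/\theta)$ passes.*

*Proof.* Translate and scale so that $\mathcal B'$ is the unit ball. Then $\mathcal B\subset\mathcal B(0,2/\theta-1)$. Apply Theorem 2.5 with $P_j=l_j$, $d_j=d$, $w_j=1/N$ and $R=1/\theta$. ∎

For $d\le2$, the maximizers come from $2N$ ordinary trust region subproblems. Each line search amounts to comparing the real roots of $Q'(t)-2dNtQ(t)$, where $Q=\prod_{i\in J}q_i$. No value of $f$ is needed.

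Now let $d\le2$ and $m(x_k+s)=m(x_k)+g^Ts+\frac12s^TGs$. Let $s^*$ minimize this model for $\|s\|\le\Delta$, and put $\delta=m(x_k)-m(x_k+s^*)$.

**Theorem 2.7.** *Suppose $\delta>0$. Let $\tau=\min\{1,\delta/(\|G\|\Delta^2)\}$, with $\tau=1$ if $G=0$, and let $\theta=\sqrt\tau/10$. The point $x^+$ given by Corollary 2.6 in $\mathcal B'=\mathcal B(x_k+(1-\theta)s^*,\theta\Delta)$ avoids all wedges of width $(\sqrt\tau/(100N))^d$, and*
$$m(x_k)-m(x^+)\ge\delta/2 .$$

*Proof.* Clearly $\mathcal B'\subset\mathcal B(x_k,\Delta)$. By the optimality conditions [9], there is $\lambda\ge0$ with $(G+\lambda I)s^*=-g$, $G+\lambda I\succeq0$ and $\lambda(\Delta-\|s^*\|)=0$. Therefore
$$\delta=\tfrac12s^{*T}(G+\lambda I)s^*+\tfrac12\lambda\|s^*\|^2\ge\tfrac12\lambda\Delta^2 .$$
The model gradient at $x_k+s^*$ is $-\lambda s^*$, and $x^+$ lies within $2\theta\Delta$ of that point. Hence
$$m(x^+)-m(x_k+s^*)\le2\theta\lambda\Delta^2+2\theta^2\|G\|\Delta^2\le0.4\,\delta+0.02\,\delta .\qquad∎$$

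**Remark 2.8.** For $d=2$ the factor $\tau$ is needed even for one wedge. Take $\mathcal B=\mathcal B(0,1)$ and $f=m=(x_1-a)^2$ with $0<a\le1$, so that $\tau=a^2/2$. Every step giving half the optimal decrease has $x_1^2\le5.9\,\tau$. In any poised set, some $l_j$ contains the monomial $x_1^2$. If the set is compressed in the first coordinate, $|l_j|/\|l_j\|_{\mathcal B}$ tends uniformly to $x_1^2$. Eventually $W_j(6\tau)$ contains all these steps.

## 3. The Exact Order of the Width

Let $\mathcal B=\mathcal B(0,1)$ and define
$$\gamma^*(n,d)=\inf_{\mathcal Y}\ \max_{x\in\mathcal B}\ \min_j\frac{|l_j(x)|}{\|l_j\|_{\mathcal B}},$$
where the infimum is over poised sets with $0\in\mathcal Y\subset\mathcal B$. This is the largest width that can always be avoided. To bound it above, we construct a set in which a fixed proportion of the Lagrange polynomials restrict, on one plane, to powers of equally spaced linear forms.

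Fix an integer $b\ge d+2$ and suppose
$$n\ge db+2+2(d+1)^d.\tag{3}$$
In this section $j$ runs over $\{0,\dots,b-1\}^d$ and $\sigma$ over $\{0,\dots,d\}^d$. For $u\in\mathbb R^2$ put
$$\varphi_j=\pi\sum_{a=1}^dj_ab^{-a},\qquad p_j(u)=(u_1\cos\varphi_j+u_2\sin\varphi_j)^d .$$
The angles $\varphi_j$ are exactly the multiples of $\pi/b^d$ in $[0,\pi)$.

For $1\le a\le d$, $0\le s\le d$ and $0\le i<b$, let
$$\psi_{a,s}(i)=\cos^s(\pi ib^{-a})\sin^{d-s}(\pi ib^{-a}),\qquad\psi_\sigma(j)=\prod_{a}\psi_{a,\sigma_a}(j_a).$$
By the addition formulas, $\cos\varphi_j$ and $\sin\varphi_j$ are linear in each pair $(\cos(\pi j_ab^{-a}),\sin(\pi j_ab^{-a}))$. So there are homogeneous polynomials $h_\sigma$ of degree $d$, possibly zero, such that
$$p_j(u)=\sum_\sigma\psi_\sigma(j)h_\sigma(u)\quad\text{for all }j.\tag{4}$$

For fixed $a$, any $d+1$ of the $b$ vectors $(\psi_{a,s}(i))_{s=0}^d$ are independent, because a nonzero binary form of degree $d$ vanishes on at most $d$ lines. Since $b\ge d+2$, each of these vectors is a combination of the others. A generic linear relation among them therefore provides numbers $c_a(i)$ with
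$$c_a(i)\ne0\ \text{ for all }i,\qquad\sum_ic_a(i)\psi_{a,s}(i)=0\ \text{ for all }s.\tag{5}$$
Put $c_j=\prod_ac_a(j_a)$.

By (3), we can write the coordinates of $\mathbb R^n$ as $(u,x,t,v,z)$. Here $x=(x_{a,i})$ consists of $d$ blocks of length $b$, $t=(t_\sigma)$, $v=(v_\sigma)$, and $z$ collects any remaining coordinates. Let $y^j$ be the point with $x_{a,j_a}=1$ for every $a$ and all other coordinates zero. The monomials $X_j=\prod_ax_{a,j_a}$ satisfy $X_j(y^{j'})=\delta_{jj'}$.

Let $E$ be the subspace of the $x$-coordinates parametrized by
$$x_{a,i}=c_a(i)\sum_s\psi_{a,s}(i)\,\xi_{a,s}.$$
This parametrization is injective, so the $\xi_{a,s}$ are coordinates on $E$. Writing $\Xi_\sigma=\prod_a\xi_{a,\sigma_a}$, we have
$$X_j=c_j\sum_\sigma\psi_\sigma(j)\,\Xi_\sigma\quad\text{on }E.\tag{6}$$

**Lemma 3.1.** *For $q\in\mathcal P_d$, the coefficient of $\Xi_\sigma$ in $q|_E$ is $\sum_jc_j\psi_\sigma(j)q(y^j)$.*

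*Proof.* It suffices to check monomials. If $q$ involves a variable other than $x$, both quantities vanish. Suppose $q$ is a monomial in $x$ that omits block $a$. Then the coefficient vanishes, and so does the sum by (5), because $q(y^j)$ does not depend on $j_a$. The only other monomials of degree at most $d$ are the $X_j$, and for them the claim is (6). ∎

Let $F$ be the subspace defined by $x\in E$ and $z=0$, with coordinates $(u,\xi,t,v)$. Define
$$g_\sigma=t_\sigma^d+\Xi_\sigma+h_\sigma(u)-v_\sigma,\qquad\Gamma=\{y\in F:\ g_\sigma(y)=0\text{ for all }\sigma\}.$$

**Lemma 3.2.** *If $q\in\mathcal P_d$ vanishes on $\Gamma$, then $q(u,0)=\sum_jc_jp_j(u)q(y^j)$ for all $u\in\mathbb R^2$.*

*Proof.* Let $\lambda_\sigma$ be the coefficient of $t_\sigma^d$ in $q$. Then $\tilde q=q|_F-\sum_\sigma\lambda_\sigma g_\sigma$ vanishes on $\Gamma$ and has degree less than $d$ in each $t_\sigma$.

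The set $\Gamma$ is a graph over the variables $(u,\xi,t)$. Substituting $v_\sigma=t_\sigma^d+\Xi_\sigma+h_\sigma(u)$ in $\tilde q$ thus gives the zero polynomial. Hence $\tilde q$ also vanishes at all complex common zeros of the $g_\sigma$.

For generic $(u,\xi,v)$, each equation $g_\sigma=0$ has $d$ distinct complex roots $t_\sigma$. As a polynomial in $t$, $\tilde q$ then vanishes on a product grid with $d$ values in each variable. It follows that $\tilde q=0$, that is, $q|_F=\sum_\sigma\lambda_\sigma g_\sigma$.

In particular, $q(u,0)=\sum_\sigma\lambda_\sigma h_\sigma(u)$, and $\lambda_\sigma$ is the coefficient of $\Xi_\sigma$ in $q|_E$. Lemma 3.1 and (4) complete the proof. ∎

**Lemma 3.3.** *There is a poised set containing $0$ and all the $y^j$ in which the Lagrange polynomial of $y^j$ satisfies $l_j(u,0)=c_jp_j(u)$.*

*Proof.* Since $0\in\Gamma$, we can choose $\mathcal Z\subset\Gamma$, containing $0$, whose evaluation functionals on $\mathcal P_d$ form a basis for the span of all evaluations on $\Gamma$. Consider
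$$L_j=X_j+c_j\sum_\sigma\psi_\sigma(j)\big(t_\sigma^d+h_\sigma(u)-v_\sigma\big)\in\mathcal P_d.$$
By (6), $L_j$ vanishes on $\Gamma$, and clearly $L_j(y^{j'})=\delta_{jj'}$. So the evaluations at $\mathcal Z$ and at the $y^j$ are jointly independent. Point evaluations span the dual of $\mathcal P_d$, so this set extends to a poised set.

The Lagrange polynomial $l_j$ vanishes on $\mathcal Z$, hence on $\Gamma$. Lemma 3.2 now gives the formula. ∎

**Theorem 3.4.** *For all $n,d\ge1$ we have $\gamma^*(n,d)\ge(10N)^{-d}$. If $b=\lfloor(n-2-2(d+1)^d)/d\rfloor$ is at least $d+2$, then*
$$\gamma^*(n,d)\le\sin^d\frac{\pi}{2b^d}.$$
*Consequently $\gamma^*(n,d)=\Theta(n^{-d^2})$ for fixed $d$ as $n\to\infty$. In particular,*
$$\frac{1-o(1)}{25\,n^4}\le\gamma^*(n,2)\le\frac{4\pi^2+o(1)}{n^4}.$$

*Proof.* The lower bound is Corollary 2.6 with $\theta=1$.

For the upper bound, write points as $(u,u')\in\mathbb R^2\times\mathbb R^{n-2}$. Apply the map $(u,u')\mapsto(\varepsilon^2u,\varepsilon u')$ to the set of Lemma 3.3. The image is poised, contains $0$, and lies in $\mathcal B$ for small $\varepsilon$. The Lagrange polynomial of the image of $y^j$ is $l_j^\varepsilon(u,u')=l_j(u/\varepsilon^2,u'/\varepsilon)$.

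As $\varepsilon\to0$, only the terms of degree $d$ in $u$ survive in $\varepsilon^{2d}l_j^\varepsilon$. So $\varepsilon^{2d}l_j^\varepsilon\to c_jp_j(u)$. Since $c_j\ne0$ and $\|p_j\|_{\mathcal B}=1$,
$$|l_j^\varepsilon|/\|l_j^\varepsilon\|_{\mathcal B}\to|p_j(u)|\quad\text{uniformly on }\mathcal B.$$
For each $u$ with $\|u\|\le1$, some $\varphi_j$ is within $\pi/(2b^d)$ of a direction orthogonal to $u$, modulo $\pi$. Then $|p_j(u)|\le\sin^d(\pi/(2b^d))$, which proves the upper bound. The asymptotic statements follow from $b\sim n/d$ and $N\sim n^d/d!$. ∎

**Remark 3.5.** For linear models the constant can be identified: $\gamma^*(n,1)\sim\pi/(2n)$. The wedges of the $n$ nonzero points meet the unit sphere in zones of angular width $2\arcsin\gamma$. For $\gamma\le1/3$, the remaining wedge either misses the sphere or lies in a slab of thickness $6\gamma$, which cuts out a spherical segment of angular width $O(\sqrt\gamma)$. Spherical segments that cover the sphere have total angular width at least $\pi$ [6, Corollary 1.15]. A covering therefore requires $2n\arcsin\gamma+O(\sqrt\gamma)\ge\pi$, which matches Theorem 3.4.

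## 4. Global Convergence

We now combine our step with exchange sets like those of [12, 13]. The outgoing point may be chosen after $f$ has been evaluated, and the analysis covers every permitted choice.

**Algorithm 4.1. A self-correcting method that avoids all wedges.**

**Step 0. Initialization.** Choose $d\in\{1,2\}$, a poised set $\mathcal Y_0\ni x_0$, and constants $\Delta_0>0$, $\eta>0$, $\theta\in(0,\frac12)$, $\beta\ge1$ and $\Lambda>1$. Set $k=0$.

**Step 1. Trial point.** Let $x_k+s_k^*$ minimize the model $m_k$ on $\mathcal B(x_k,\Delta_k)$. Compute $x_k^+\in\mathcal B(x_k+(1-\theta)s_k^*,\theta\Delta_k)$ by Corollary 2.6, and evaluate $f(x_k^+)$. Put
$$A_k=\{y^j\in\mathcal Y_k:\|y^j-x_k\|>\beta\Delta_k\},\qquad B_k=\{y^j\in\mathcal Y_k\setminus\{x_k\}:|l_j(x_k^+)|>\Lambda\}.$$

**Step 2. Update.** Execute the first case that applies. Quantities not mentioned stay unchanged.

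- *Success.* If $f(x_k^+)\le f(x_k)-\eta\Delta_k^2$, move to $x_k^+$, double the radius, and replace any point of $\mathcal Y_k$ with $x_k^+$.
- *Correction.* If $A_k\cup B_k\neq\emptyset$, replace any point of $A_k\cup B_k$ with $x_k^+$.
- *Reduction.* Halve the radius. Optionally, replace any point other than $x_k$ with $x_k^+$.

Increase $k$ by one and return to Step 1.

Throughout this section $\gamma=(\theta/(10N))^d$. Every $l_j(x_k^+)$ is nonzero, so every $\mathcal Y_k$ is poised. Because $\theta$ is fixed here, the step need not decrease the model when the ratio $\tau$ of Theorem 2.7 is small. By Remark 2.8, no fixed width can always retain half the optimal decrease.

**Assumptions.**

**A1.** The gradient of $f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.

**A2.** The function $f$ is bounded below by $f_{\rm low}$.

**Lemma 4.1.** *Under A1, there is a constant $\kappa>0$ such that $\|\nabla f(x_k)\|\le\kappa\Delta_k$ at every reduction.*

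*Proof.* Let $\mathcal B=\mathcal B(x_k,\Delta_k)$. Since $B_k=\emptyset$ and $x_k^+$ avoids all wedges, $\|l_j\|_{\mathcal B}\le\Lambda/\gamma$ whenever $y^j\ne x_k$. Let $T$ be the linear Taylor polynomial of $f$ at $x_k$. Then
$$m_k-T=\sum_{y^j\ne x_k}(f-T)(y^j)\,l_j.$$
Since $A_k=\emptyset$, we get $\|m_k-T\|_{\mathcal B}\le\kappa_1\Delta_k^2$, where $\kappa_1=NL\beta^2\Lambda/(2\gamma)$.

Put $g=\nabla f(x_k)$. The minimality of $s_k^*$ gives $g^Ts_k^*\le-\|g\|\Delta_k+2\kappa_1\Delta_k^2$. As the iteration is not a success,
$$-\eta\Delta_k^2<f(x_k^+)-f(x_k)\le-(1-2\theta)\|g\|\Delta_k+(2\kappa_1+L/2)\Delta_k^2 .$$
So we may take $\kappa=(2\kappa_1+L/2+\eta)/(1-2\theta)$. ∎

The next lemma shows that arbitrary exchanges do only bounded damage.

**Lemma 4.2.** *If the radius changes $S$ times in the first $K$ iterations, then $K\le C(S+1)$, where $C$ is independent of $K$ and of the choices in Step 2.*

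*Proof.* Let $\rho(y)=\max\{1,\|y-x_k\|/\Delta_k\}$. Let $D_k>0$ be the absolute value of the determinant with entries
$$\rho(y)^{-d}\big((y-x_k)/\Delta_k\big)^\alpha,\qquad y\in\mathcal Y_k,\quad|\alpha|\le d.$$
The entries lie in $[-1,1]$, so $D_k\le N^{N/2}$. We view each iteration as an exchange followed by an update of the center and radius.

Replacing $y^j$ with $x_k^+$ multiplies $D_k$ by $|l_j(x_k^+)|\rho(y^j)^d$. This factor exceeds $\Lambda$ if $y^j\in B_k$. In every case, Chebyshev's growth inequality on a line through $x_k$ and $y^j$ gives
$$1=l_j(y^j)\le(2\rho(y^j))^d\,\|l_j\|_{\mathcal B(x_k,\Delta_k)}.$$
Since $x_k^+$ avoids the wedge of $y^j$, the factor is at least $2^{-d}\gamma$.

A translation leaves the unweighted determinant unchanged, and a change of radius multiplies it by at least $2^{-dN}$. Together they increase each $\rho(y)$ by a factor of at most $4$. So the update multiplies $D_k$ by at least $8^{-dN}$.

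While the radius is constant, at most $N$ corrections remove a point of $A_k$. Let $K'$ be the total number of other corrections. Then
$$N^{N/2}\ge D_K\ge D_0\,\Lambda^{K'}\,(2^{-d}\gamma)^{S+N(S+1)}\,8^{-dNS}.$$
Thus $K'=O(S+1)$, and the claim follows from $K\le S+N(S+1)+K'$. ∎

**Theorem 4.3.** *Suppose that A1 and A2 hold. For all permitted choices of outgoing points, Algorithm 4.1 satisfies*
$$\lim_{k\to\infty}\|\nabla f(x_k)\|=0.$$
*It reaches $\|\nabla f(x_k)\|\le\epsilon$ within $O(\epsilon^{-2})$ evaluations as $\epsilon\to0$. The constant depends on $n$, $L$, $f(x_0)-f_{\rm low}$ and the data of Step 0.*

*Proof.* By A2,
$$\sum_{\text{successes}}\Delta_k^2\le\frac{f(x_0)-f_{\rm low}}\eta.\tag{7}$$
By Lemma 4.2 the radius changes infinitely often. Together with (7), this implies that there are infinitely many reductions and that $\Delta_k\to0$.

For large $k$, let $r<k$ be the latest reduction. Each later success doubles the radius, so $\|x_k-x_r\|\le\Delta_k$ and $\Delta_r\le2\Delta_k$. Lemma 4.1 gives
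$$\|\nabla f(x_k)\|\le(2\kappa+L)\Delta_k\to0.$$

Finally, suppose that $\|\nabla f(x_k)\|>\epsilon$ for all $k<K$. By Lemma 4.1, $\Delta_k\ge\Delta_{\min}=\min\{\Delta_0,\epsilon/(2\kappa)\}$ for $k\le K$. By (7), there are $O(\epsilon^{-2})$ successes. The number of reductions exceeds the number of successes by at most $\log_2(\Delta_0/\Delta_{\min})$. Lemma 4.2 now gives $K=O(\epsilon^{-2})$, and each iteration uses one evaluation. ∎

Theorem 3.8 of [13] gives $\liminf\|\nabla f(x_k)\|=0$, using a criticality step and bounded model Hessians. Theorem 4.3 needs neither. We do not claim to improve the dependence on $n$ in the evaluation bounds of [3, 4].

## 5. Conclusions

One trust region step can be made safe for every exchange of an interpolation point. For fixed degree $d$, the width that can always be guaranteed has order $n^{-d^2}$, and a sequence of line searches attains this order. Such steps let a self-correcting method choose the outgoing point after the evaluation.

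Our results assume exact arithmetic, and we have not tested the method numerically. The extremal sets of Section 3 are nearly degenerate, so wider wedges may be usable on typical sets. The asymptotic constant for quadratic models remains open.
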